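# QUANTUM CVAR ESTIMATION BY HALVING: A SHORT PROOF OF MATCHING UPPER AND LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional value-at-risk (CVaR) of a reward is its mean over the lowest α fraction of outcomes. Recent work on quantum risk-sensitive bandits shows that estimating it to accuracy ε takes $\widetilde\Theta(1/(\varepsilon\sqrt\alpha))$ oracle queries. The known proofs of the upper bound locate an approximate quantile and then examine each way that search can end. We replace the search analysis with a one-step induction. Cutting the reward range at its midpoint writes CVaR as the average of two CVaRs, one of which is either negligible or an ordinary mean. The other carries weight one half, so it can be estimated less accurately. The only quantum subroutine is textbook amplitude estimation. The argument also removes every logarithmic factor in ε and α, so the query complexity is $\Theta(1/(\varepsilon\sqrt\alpha))$ at every tail level.

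## 1 Introduction

A risk-sensitive bandit algorithm compares arms by their bad outcomes, most often through $\mathrm{CVaR}_\alpha$ (Rockafellar & Uryasev, 2000). Its cost is governed by that of estimating this one number for one arm.

Given a quantum oracle for the reward, amplitude estimation (Brassard et al., 2002) solves the corresponding problem for the mean. Anonymous (2026) extends this to CVaR. The main theorem of that paper, its Theorem 6 together with its Lemma 2, is that $\widetilde\Theta(1/(\varepsilon\sqrt\alpha))$ queries are necessary and sufficient. Its estimator runs a three-way bisection for the quantile and then a noisy ternary search. The preprint of the same title by Jannapureddy & Tseng (2026) replaces the ternary search with a single amplitude estimate, and gives the simplest proof we know of.

Both proofs have to produce a point that nearly maximizes the Rockafellar-Uryasev objective. They maintain a bracket around the quantile and argue separately for three exits: mass at the origin, a CDF value close to α, and a jump across α.

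Our proof never produces such a point. CVaR is the area under a nonincreasing function, and over one of the two halves of the interval that area is easy to estimate. We dispose of that half and apply induction to the other.

**Contributions.**

- A three-line recursive estimator using $O(\log(1/\delta)/(\varepsilon\sqrt\alpha))$ queries for failure probability $\delta\le1/2$ (Theorem 3). One induction proves both its accuracy and its cost.
- A shorter calculation of the matching lower bound (Theorem 5). Theorems 3 and 5 together give the main theorem, with better constants and on a larger domain.
- Two by-products that the main theorem does not need: bandit upper bounds with fewer logarithms (Corollary 4), and a brief proof of the best-arm lower bound (Theorem 6).

Table 1 compares the three proofs. The whole proof of the main theorem is in Appendices A to C.

Table 1: Bounds are multiples of $1/(\varepsilon\sqrt\alpha)$, with $B=\lceil\log_2\frac4{\alpha\varepsilon}\rceil$ and $R=\lceil\log_{3/2}\frac1{\alpha\varepsilon}\rceil$. The first two rows assume $\alpha\le1/4$, with $\alpha\varepsilon\le10^{-2}$ and $\delta\le1/2$ for the upper bound and $\varepsilon\le1/16$ for the lower bound. The last row holds for all $\alpha,\delta\in(0,1)$ and $\varepsilon\in(0,1/2)$.

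| Source | Upper-bound argument | Upper bound | Lower bound |
|---|---|---|---|
| Anonymous (2026) | three-way test, quantile bracket, three exits, noisy ternary search | $900(2R+1)^2\ln\frac{B+2R+3}\delta$ | $1/16$ |
| Jannapureddy & Tseng (2026) | three-way test, quantile bracket, three exits, final estimate | $1920(B+2)\ln\frac{B+2}\delta$ | $1/16$ |
| This paper | one inductive step with two cases | $2160\ln\frac{27}\delta$ | $1/9$ |

## 2 Preliminaries

**CVaR as an area.** Fix $\alpha\in(0,1)$. For a random variable $X\in[0,1]$ with CDF $F$, the lower-tail CVaR is

$$C(X):=\max_{t\in[0,1]}\Big\{t-\tfrac1\alpha\,\mathbb E[(t-X)_+]\Big\}=\int_0^1h(s)\,ds,\qquad h(s):=\Big(1-\frac{F(s)}\alpha\Big)_+.\tag{1}$$

The integral form is known (Thomas & Learned-Miller, 2019), and Appendix A rederives it. The function $h$ is nonincreasing with values in $[0,1]$, so $C(X)\in[0,1]$. Atoms are allowed throughout.

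**The two halves.** Define the rescaled lower and upper halves of $X$, and the *clipped mean* of a variable $Z\in[0,1]$, by

$$X_0:=\min\{2X,1\},\qquad X_1:=(2X-1)_+,\qquad L(Z):=\Big(1-\frac{\mathbb E[Z]}\alpha\Big)_+.$$

Both halves take values in $[0,1]$, and $h(\tfrac12)=L(\mathbf 1\{X\le\tfrac12\})$.

**Proposition 1** (Halving)**.** *For every random variable $X\in[0,1]$:*

*(i) $C(X)=\frac12C(X_0)+\frac12C(X_1)$;*

*(ii) $0\le C(X_1)\le h(\frac12)$;*

*(iii) if $h(\frac12)>0$, then $C(X_0)=L(1-X_0)$.*

**Quantum access model.** The model is that of Anonymous (2026). A reward distribution ν on $[0,1]$ is given by a unitary with $O|0\rangle=\sum_x\sqrt{\nu(x)}\,|x\rangle|\psi_x\rangle$, where the unit vectors $|\psi_x\rangle$ are arbitrary. Each use of $O$ or $O^\dagger$, controlled or not, counts as one query. All other operations are free.

Call a random variable *accessible* if it is a known $[0,1]$-valued function $f$ of the reward. Applying $O$ and then rotating a flag qubit to $\sqrt{1-f(x)}\,|0\rangle+\sqrt{f(x)}\,|1\rangle$ gives a one-query circuit whose flag reads 1 with probability equal to that variable's mean. If $X$ is accessible, so are $X_0$, $X_1$, $1-X_0$ and $\mathbf 1\{X\le\frac12\}$.

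**Amplitude estimation.** The upper bound imports one result (Brassard et al., 2002, Theorem 12). Suppose the flag of a unitary circuit reads 1 with probability $a$. For any integer $M\ge1$, at most $2M+1$ uses of the circuit and its inverse yield an estimate $\tilde a$ that, with probability at least $8/\pi^2>4/5$, satisfies

$$|\tilde a-a|\le\frac{2\pi\sqrt{a(1-a)}}M+\frac{\pi^2}{M^2}.\tag{2}$$

## 3 Quantum CVaR estimation

### 3.1 Estimating a clipped mean

**Lemma 2** (Clipped mean)**.** *Let $Z$ be accessible and let $\eta,\delta\in(0,1/3]$. With at most $90\ln(1/\delta)/(\eta\sqrt\alpha)$ queries, one can estimate $L(Z)$ to within η with probability at least $1-\delta$.*

This is (2) divided by α, followed by a median (Appendix B). The lemma needs no promise that $\mathbb E[Z]$ is small. A large mean is estimated less precisely, but the clipping absorbs the extra error.

### 3.2 An estimator by halving

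If $h(\frac12)$ is small, Proposition 1(ii) lets us ignore the upper half. If it is positive, Proposition 1(iii) reduces the lower half to Lemma 2. These two conditions overlap, so a noisy value of $h(\frac12)$ always certifies one of them.

> **Algorithm 1:** $\mathrm{Halve}(X,\varepsilon,\delta)$. Here $\hat L$ is the estimator of Lemma 2 with accuracy $\varepsilon/4$ and failure probability $\delta/3$.
>
> 1. **If** $\varepsilon\ge\frac12$, **return** $\frac12$.
> 2. **If** $\hat L(\mathbf 1\{X\le\frac12\})\le\frac\varepsilon4$, **return** $\frac12\mathrm{Halve}(X_0,\frac{3\varepsilon}2,\frac\delta3)$.
> 3. **Otherwise return** $\frac12\hat L(1-X_0)+\frac12\mathrm{Halve}(X_1,\frac{3\varepsilon}2,\frac\delta3)$.

**Theorem 3** (CVaR estimation)**.** *Let $\alpha,\delta\in(0,1)$ and $\varepsilon>0$. For every accessible $X$, and in particular for the reward itself, Algorithm 1 returns $\hat C$ with $\mathbb P(|\hat C-C(X)|\le\varepsilon)\ge1-\delta$. On every run its number of queries is at most*

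$$\frac{2160\,\ln(27/\delta)}{\varepsilon\sqrt\alpha}.\tag{3}$$

Appendix B gives the induction. Since the recursive answer is multiplied by $\frac12$, we can afford to relax its accuracy by a factor of $\frac32$. The costs therefore decay geometrically, and the depth of the recursion does not appear in (3).

The bound implies both earlier ones. On their domain $B\ge9$ and $R\ge12$, so both earlier upper bounds in Table 1 are at least $21120\ln(11/\delta)$. By comparison, $2160\ln(27/\delta)\le4320\ln(11/\delta)$.

## 4 Bandit algorithms

Now take $K\ge2$ arms with oracles $O_1,\dots,O_K$, a unique CVaR-optimal arm $i^\star$, and CVaR gaps $\Delta_i$. As in Wan et al. (2023) and Anonymous (2026), each query to arm $i$ incurs regret $\Delta_i$. Put $\ell(r):=\ln(27Kr(r+1)/\delta)$ and $r_i:=\lfloor\log_2(4/\Delta_i)\rfloor+1$.

**Corollary 4** (Identification and regret)**.** *With probability at least $1-\delta$, successive elimination using Algorithm 1 identifies $i^\star$ in*

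$$O\Big(\sum_{i\ne i^\star}\frac{\ell(r_i)}{\Delta_i\sqrt\alpha}\Big)$$

*queries. If it then keeps playing the surviving arm, on the same event its regret over the first $T$ queries is $O\big(K\,\ell(1+\log_2T)/\sqrt\alpha\big)$.*

The reduction is the usual one (Even-Dar et al., 2002), and only the estimator has changed. Appendix D records the calculation.

## 5 Lower bounds

We use the two-point distributions of Anonymous (2026), indexed by their CVaR and with an explicit oracle. For $c\in[0,1]$ set

$$m:=\alpha(1-c),\qquad U_c:=\begin{pmatrix}\sqrt m&-\sqrt{1-m}\\\sqrt{1-m}&\sqrt m\end{pmatrix}.$$

Then $U_c$ is an oracle for the reward that equals 0 with probability $m$ and 1 otherwise. Here $h=c$ on $[0,1)$, so the CVaR is $c$. Appendix C shows that oracles placed symmetrically about $c=\frac12$ are close in operator norm:

$$\|U_{1/2+d}-U_{1/2-d}\|\le d\sqrt{8\alpha}\qquad(0\le d\le\tfrac12).\tag{4}$$

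**Theorem 5** (Matching lower bound)**.** *Let $\alpha\in(0,1)$ and $\varepsilon\in(0,1/2)$. If a $T$-query algorithm estimates CVaR to within ε with probability at least $2/3$ for every reward oracle, then*

$$T\ge\frac1{9\,\varepsilon\sqrt\alpha}.$$

*Hence, by Theorem 3, the quantum query complexity of CVaR estimation is $\Theta(1/(\varepsilon\sqrt\alpha))$.*

The same inequality handles many arms, even when the arm index may be queried in superposition through $\sum_i|i\rangle\langle i|\otimes O_i$.

**Theorem 6** (Best-arm lower bound)**.** *Let $\delta\in(0,1/2)$, let $\Delta_2,\dots,\Delta_K\in(0,1/2]$, and put $H=\sum_{i\ge2}\Delta_i^{-2}$. In instance 1, let $O_1=U_{1/2}$ and $O_i=U_{1/2-\Delta_i}$ for $i\ge2$. Obtain instance $i\ge2$ by changing $O_i$ to $U_{1/2+\Delta_i}$. A $T$-query algorithm that finds the best arm of each instance with probability at least $1-\delta$ has*

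$$T\ge(1-2\delta)\sqrt{\frac H{8\alpha}}.$$

Since $\delta\le\sqrt{\delta(1-\delta)}$, this implies Theorem 7 of Anonymous (2026), which is proved there by a weighted adversary argument. Our proof is in Appendix D.

## 6 Implications and limitations

**Why the exit cases disappear.** When the recursion is unrolled, its thresholds still trace a binary search. The saving lies in what must be proved about them. A quantile search has to justify its final point, and the justification depends on whether $F$ is flat there, jumps there, or starts above α. In Algorithm 1 each level settles half of the remaining interval, and what is left is another instance of the same problem. The base case uses only $0\le C\le1$. The quantile never enters the analysis, and neither does a Lipschitz bound on the objective.

**Limitations.** We count queries rather than gates, and the constants are not optimized. Optimality is claimed for constant failure probability only. Theorem 5 uses the same method as the earlier lower bound, with less arithmetic. We do not reprove the $\widetilde O(\sqrt{H/\alpha})$ identification algorithm of Jannapureddy & Tseng (2026, Theorem 9).

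## 7 Related work

**Quantum estimation of risk measures.** Grover (1996) finds a median by binary search over quantum probability estimates. Woerner & Egger (2019) bisect for the quantile and then estimate a tail mean. The rate $\widetilde\Theta(1/(\varepsilon\sqrt\alpha))$, the hard instances, and the observation that small tail probabilities save a factor $\sqrt\alpha$ come from Anonymous (2026) and Jannapureddy & Tseng (2026). Lemma 2 repackages the calculation behind their three-way test.

**Structure of CVaR.** Proposition 1(i) is a case of the standard fact that CVaR is additive on comonotone variables (see Kusuoka, 2001). Anonymous (2026, Appendix H) considers the integral (1) and sets it aside, because evaluating it on a uniform grid costs order $\varepsilon^{-2}$. Our contribution is to use it for a self-reduction with relaxed accuracy.

**Quantum mean estimation.** The flag rotation and the slicing of a variable into dyadic ranges appear in Heinrich (2002) and Montanaro (2015). Kothari & O'Donnell (2023) avoid the logarithmic cost of a binary search by a geometric accuracy schedule. Their accuracy tightens with depth, whereas ours loosens.

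**Query lower bounds.** The hybrid argument, including its Cauchy-Schwarz form, is due to Bennett et al. (1997). Promoting one arm at a time, as in Theorem 6, follows Wang et al. (2021).

## 8 Conclusion and future work

Estimating CVaR to accuracy ε reduces to at most two clipped means and one CVaR estimate at accuracy $3\varepsilon/2$. This reduction and a two-point lower bound determine the query complexity in ε and α up to a constant factor. A natural next question is which spectral risk measures admit a similar reduction.

## A Preliminaries: proofs

*Proof of (1).* By Fubini's theorem, $\mathbb E[(t-X)_+]=\int_0^tF(s)\,ds$. The expression being maximized is therefore $\int_0^t(1-F(s)/\alpha)\,ds$. Its integrand is nonincreasing, so the maximum over $t$ is the integral of the positive part. □

*Proof of Proposition 1.* For $0\le s<1$, the CDFs of $X_0$ and $X_1$ at $s$ are $F(s/2)$ and $F((1+s)/2)$. By (1),

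$$C(X_0)=2\int_0^{1/2}h,\qquad C(X_1)=2\int_{1/2}^1h.$$

This gives (i), and also (ii) because $h$ is nonnegative and nonincreasing. If $h(\frac12)>0$, then $h=1-F/\alpha$ on $[0,\frac12]$, so

$$C(X_0)=1-\frac1\alpha\int_0^1\mathbb P(X_0\le s)\,ds=1-\frac{\mathbb E[1-X_0]}\alpha.$$

This number is nonnegative, so it equals $L(1-X_0)$. □

## B Proofs for Section 3

*Proof of Lemma 2.* Apply (2) with $a=\mathbb E[Z]$ and $M=\lceil7/(\eta\sqrt\alpha)\rceil$. Writing $u=a/\alpha$ and $\tilde u=\tilde a/\alpha$, a successful run has

$$|\tilde u-u|\le\tfrac{2\pi}7\,\eta\sqrt u+\tfrac{\pi^2}{49}\,\eta^2\le0.9\,\eta\sqrt u+0.1\,\eta\le\eta\max\{1,u\}.$$

Then $(1-\tilde u)_+$ is within η of $L(Z)=(1-u)_+$. For $u\le1$ this is immediate, and for $u>1$ it holds because $L(Z)=0$ and $\tilde u\ge(1-\eta)u\ge1-\eta$.

Output the median of $(1-\tilde u)_+$ over $k=\lceil5\ln(1/\delta)\rceil$ independent runs. It is within η of $L(Z)$ unless at least half the runs fail, which has probability at most $2^k(\frac15\cdot\frac45)^{k/2}=(\frac45)^k\le e^{-k/5}\le\delta$. Finally, $\eta,\delta\le\frac13$ gives $k\le6\ln(1/\delta)$ and $2M+1\le15/(\eta\sqrt\alpha)$, whose product is the stated cost. □

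*Proof of Theorem 3.* We induct on the least integer $n\ge0$ with $(3/2)^n\varepsilon\ge\frac12$, for all accessible $X$ and all δ at once. If $n=0$, the answer $\frac12$ is correct and costs nothing.

Let $n\ge1$. The algorithm makes at most two calls to $\hat L$ and one recursive call. Given the past, each fails with probability at most $\delta/3$, so all succeed with probability at least $1-\delta$. Suppose they do.

- If line 2 returns, then $h(\frac12)\le\varepsilon/2$. By Proposition 1(ii), the value 0 used for $C(X_1)$ is within $\varepsilon/2$ of it.
- If line 3 returns, then $h(\frac12)>0$. By Proposition 1(iii), $\hat L(1-X_0)$ is within $\varepsilon/4$ of $C(X_0)$.

In both cases the recursive call estimates the other half to within $3\varepsilon/2$. By Proposition 1(i), the total error is at most $\frac12\cdot\frac\varepsilon2+\frac12\cdot\frac{3\varepsilon}2=\varepsilon$.

On every run, Lemma 2 and the induction hypothesis bound the number of queries by

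$$2\cdot\frac{90\ln(3/\delta)}{(\varepsilon/4)\sqrt\alpha}+\frac{2160\ln(81/\delta)}{(3\varepsilon/2)\sqrt\alpha}=\frac{720\,\big(\ln(3/\delta)+2\ln(81/\delta)\big)}{\varepsilon\sqrt\alpha}=\frac{2160\ln(27/\delta)}{\varepsilon\sqrt\alpha}.\qquad\square$$

## C Proof of Theorem 5

*Proof of (4).* The difference of the two oracles has the form $\left(\begin{smallmatrix}x&-y\\y&x\end{smallmatrix}\right)$, whose squared norm is $x^2+y^2$. Each of $x$ and $y$ equals $\sqrt p-\sqrt q$ for some $p,q\ge0$ with $|p-q|=2\alpha d$ and $p+q\in\{\alpha,2-\alpha\}$. Hence each of $x^2$ and $y^2$ is at most $(p-q)^2/(p+q)\le4\alpha d^2$. □

*Proof of Theorem 5.* Take $\varepsilon<d\le\frac12$. The output exceeds $\frac12$ with probability at least $\frac23$ under $U_{1/2+d}$, and with probability at most $\frac13$ under $U_{1/2-d}$.

Defer all measurements to the end. Taking inverses or adding controls preserves (4), so exchanging the $T$ queries one at a time moves the final state by at most $Td\sqrt{8\alpha}$. For unit vectors $\psi,\psi'$, the probabilities of any event differ by at most the trace distance $\sqrt{1-|\langle\psi|\psi'\rangle|^2}\le\|\psi-\psi'\|$. Thus $\frac13\le Td\sqrt{8\alpha}$. Let $d\downarrow\varepsilon$ and use $3\sqrt8<9$. □

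## D Proofs of the bandit bounds

*Proof of Corollary 4.* In round $r=1,2,\dots$, estimate every surviving arm with accuracy $2^{-r}$ and failure probability $\delta/(Kr(r+1))$. Pad each call to at least $2^r$ queries. By (3), a call still costs at most $q_r:=2160\cdot2^r\ell(r)/\sqrt\alpha$. Discard the arms whose estimates lie more than $2^{1-r}$ below the largest, and stop when one arm remains.

The failure probabilities sum to at most δ, so suppose every estimate is accurate. Then $i^\star$ is never discarded. Arm $i\ne i^\star$ is discarded by round $r_i$, because $\Delta_i>4\cdot2^{-r_i}$. Since $2^{r_i}\le8/\Delta_i$, through any round $\rho\le r_i$ this arm receives at most

$$\sum_{r\le\rho}q_r\le2q_\rho\le\frac{34560\,\ell(\rho)}{\Delta_i\sqrt\alpha}\tag{5}$$

queries. Take $\rho=r_i$ and sum over $i\ne i^\star$. Arm $i^\star$ obeys the largest of these bounds, which proves the first claim.

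Within $T$ queries, only rounds $\rho\le1+\log_2T$ can begin. Multiplying (5) by $\Delta_i$ and summing over arms proves the second claim. □

*Proof of Theorem 6.* Let $\psi_t$ be the state just before query $t$ on instance 1, and let $\Pi_i$ project onto arm index $i$. For $i\ge2$, the probability of answering $i$ differs by at least $1-2\delta$ between instances 1 and $i$, and their oracles differ only on the range of $\Pi_i$. Exchange the queries one at a time, starting from the last. By (4) and Cauchy-Schwarz,

$$1-2\delta\le\Delta_i\sqrt{8\alpha}\sum_{t=1}^T\|\Pi_i\psi_t\|\le\Delta_i\Big(8\alpha T\sum_{t=1}^T\|\Pi_i\psi_t\|^2\Big)^{1/2}.$$

Square, divide by $\Delta_i^2$, and sum over $i\ge2$. Since $\sum_i\|\Pi_i\psi_t\|^2\le1$ for each $t$, we obtain $(1-2\delta)^2H\le8\alpha T^2$. □
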